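# Saving Bits for Later: The Price of an Unknown Bit Schedule in the Control of Disturbed Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when bits sent early can replace bits that are missing later in the control of a linear system with bounded disturbances. The plant is unstable, stabilizable and diagonalizable over $\mathbb C$. A delay-free network fixes the times and sizes of the packets independently of the state. We first show that, on every such schedule, box quantizers that divide each packet among the modes attain the optimal peak disturbance gain up to a constant factor. We then determine the cost of not knowing the schedule in advance. Consider all schedules on which a large gain $G$ is achievable with full foresight. The best gain that one scheme can guarantee on all of them, knowing $G$ and seeing $\theta\ln G$ time units ahead, is $G^{\kappa(\theta)}$ up to powers of $\ln G$. The exponent is an explicit function of the positive real parts $\lambda_1\ge\dots\ge\lambda_N$ of the eigenvalues. Without preview it equals $2-\bar\lambda/\lambda_1$, where $\bar\lambda$ is their mean. Unless they all coincide, it exceeds one until the preview reaches $(\ln G)/\lambda_N$.

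## I. Introduction

A shared network rarely serves a control loop at a steady rate. It offers more bits than the loop needs at some times and fewer at others. Tallapragada and Cortés [1] showed that, for an undisturbed linear plant with a prescribed Lyapunov performance bound, an early surplus of bits can be deducted from later packets. They also reported that this effect did not appear in their simulations with disturbance. This raises the question studied here: how should a disturbed loop save bits, and does it need to know when they will be spent?

*Literature Review:* Data-rate theorems give the average rate needed for stabilization [2], [3]. Lower bounds on performance commonly track one measure of total uncertainty, such as volume [3] or entropy power [4], [5]. Constructive schemes often enclose the state in a box and divide the bits among its sides [2], [6], and the search for a stabilizing division can be convex [7]. Recent works treat input-to-state stability [8] and $H_\infty$ performance [9] at a fixed rate. For random rates, [10], [11] give stabilizability conditions in terms of the rate statistics.

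The closest work is [12], which extends [1] to time-varying channels with blackouts. It gives a sufficient design that assumes prior knowledge of the channel's evolution. We are not aware of a result that quantifies how much of this knowledge is necessary. Preview has been studied for other unknowns, including disturbances in online control [13] and arrivals to a queue [14], where a logarithmic lookahead also appears. State-dependent transmission times can carry information of their own [15], [16]. We exclude that effect by letting the network choose the times.

*Statement of Contributions:* For diagonalizable plants, we make three contributions.

1. We show that every coding and control scheme induces a division of each packet among the modes, and that a box quantizer using this division is as good up to a constant factor.
2. We give a scalar test that determines the optimal gain on any schedule up to a logarithmic factor.
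3. We find the exact exponent of the loss caused by limited preview, with an explicit allocation rule and a matching lower bound for all schemes. The lower bound needs only packets of bounded size at integer times.

The proofs adapt three classical tools: Knothe's triangular map [17], sequential apportionment [18] and earliest-deadline scheduling [19].

*Organization:* Section II states the problem. Section III reduces arbitrary schemes to allocations. Section IV derives necessary conditions on the schedule. Section V presents the allocation rule and the main theorem. Section VI treats the plant of [1], and Section VII concludes. The appendix proves two auxiliary lemmas.

*Notation:* We write $y^+=\max\{y,0\}$ and $\|\cdot\|$ for the Euclidean norm. Signals that are reset at packet times are right-continuous. Information is measured in nats unless bits are specified. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on the data $A,B,K,Q,\beta$ below and, in Section V-B, on $\theta$.

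## II. Problem Statement

Consider the plant
$$\dot x=Ax+Bu+v,\qquad \|x(0)\|\le r,\quad \|v(t)\|\le\nu, \tag{1}$$
with $x\in\mathbb R^n$ and measurable $v$. We assume the following throughout.

**(A)** The pair $(A,B)$ is stabilizable. The matrix $A$ is diagonalizable over $\mathbb C$ and has an eigenvalue with positive real part.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the eigenvalues, of which the first $N$ are positive. Put
$$h_j=\lambda_1+\dots+\lambda_j,\qquad h=h_N,\qquad \bar\lambda=h/N,\qquad \gamma=\lambda_1+1 .$$
Let $\Lambda=\operatorname{diag}(\lambda_i)$. Factoring the rotations out of the real canonical form of $A$, as in [2], gives a matrix function $R(t)$, bounded together with its inverse, such that $\dot R=AR-R\Lambda$.

As in [1], fix $K$ with $\bar A=A+BK$ Hurwitz, and positive definite $P,Q$ with $P\bar A+\bar A^TP=-Q$. The performance goal is
$$x(t)^TPx(t)\le V_d(t)=(V_d(0)-V_0)e^{-\beta t}+V_0, \tag{2}$$
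where $V_d(0)\ge V_0\ge0$ and $0<\beta<\lambda_{\min}(Q)/\lambda_{\max}(P)$.

A *schedule* $\sigma$ consists of times $0<t_1<t_2<\cdots$ without finite accumulation point and positive integers $b_k$. We set $t_0=0$. At time $t_k$ the sensor sends a message $M_k$ of $b_k$ bits, which arrives immediately. The supply in a time window is
$$\mathcal B(s,t)=\ln2\sum_{s<t_k\le t}b_k .$$

A *scheme* $\mathcal C$ specifies, for every schedule, each $M_k$ as a Borel function of the state history. It also specifies a locally integrable input as a function of time and the messages received so far. The scheme has *preview* $T\in[0,\infty]$ if its actions at time $t$ depend on the schedule only through the packets in $[0,t+T]$.

To measure how small a constant bound in (2) can be relative to the disturbance, we normalize $r=\nu=1$ and define the gains
$$g(\mathcal C,\sigma)=\sup_{t,\,x(0),\,v}\|x(t)\|,\qquad g^*(\sigma)=\inf_{\mathcal C}g(\mathcal C,\sigma).$$
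Thus $g^*(\sigma)$ is the optimal gain when the whole schedule is known. Our goals are to characterize $g^*$ and to determine
$$\Pi(G,T)=\inf_{\mathcal C\text{ with preview }T}\ \ \sup_{\sigma:\ g^*(\sigma)\le G}g(\mathcal C,\sigma). \tag{3}$$
The scheme in (3) may depend on $G$.

## III. Reduction of Arbitrary Schemes to Bit Allocations

An *allocation* consists of real numbers $\alpha_{ik}\ge0$ with $\sum_{i=1}^n\alpha_{ik}\le b_k\ln2$. Its *widths* are defined by
$$d_i(0)=r,\qquad \dot d_i=\lambda_id_i+\nu,\qquad d_i(t_k)=e^{-\alpha_{ik}}d_i(t_k^-).$$
With $\mathcal A_i(s,t)=\sum_{s<t_k\le t}\alpha_{ik}$, this means
$$d_i(t)=re^{\lambda_it-\mathcal A_i(0,t)}+\nu\int_0^te^{\lambda_i(t-s)-\mathcal A_i(s,t)}\,ds. \tag{4}$$
We write $d=\max_id_i$. An *allocation rule with preview* $T$ chooses the $\alpha_{ik}$ from the packets in $[0,t_k+T]$.

**Theorem III.1** *(Equivalence of Schemes and Allocations).* Assume (A), and let $r>0$, $\nu\ge0$ and $T\in[0,\infty]$.

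(i) For every scheme with preview $T$, there is an allocation rule with preview $T$ such that, on every schedule and at every time,
$$d(t)\le C\sup_{x(0),v}\|x(t)\|.$$

(ii) For every allocation rule with preview $T$, there is a scheme with preview $T$, using a box quantizer and the feedback $u=K\hat x$, such that on every schedule
$$\|x(t)\|\le C\sup_{s\le t}e^{-\beta(t-s)/2}\big(\nu+d(s)\big).$$

*Proof.* (i) Choose $c>0$ such that $\|R(t)w\|\le1$ for all $t$ and all $w\in[0,c]^n$. Let $z(0)$ be uniform on $[0,cr]^n$. We use the initial state $x(0)=R(0)z(0)$ and a disturbance $v=Rw$ with $w(t)\in[0,c\nu]^n$. Every realization is admissible, and
$$x(t)=R(t)z(t)+\int_0^te^{A(t-s)}Bu(s)\,ds,\qquad \dot z=\Lambda z+w. \tag{5}$$
Write $M^k=(M_1,\dots,M_k)$ and $z_{<i}=(z_1,\dots,z_{i-1})$. For $t\in[t_k,t_{k+1})$, let $H_i(t)$ be the differential entropy of $z_i(t)$ conditioned on $(z_{<i}(t),M^k)$.

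We construct $w$ inductively, maintaining that $z(t_k)$ has a density and that the $H_i(t_k)$ are finite. Let $\Psi_i$ and $\psi_i$ be the distribution function and density of $z_i(t_k)$ conditioned on $(z_{<i}(t_k),M^k)$. On $[t_k,t_{k+1})$, take $w_i=c\nu\Psi_i(z_i(t_k))$. With $\tau=t-t_k$,
$$z_i(t)=e^{\lambda_i\tau}z_i(t_k)+\xi_i\Psi_i(z_i(t_k)),\qquad \xi_i=c\nu\int_0^\tau e^{\lambda_is}\,ds .$$

Given $M^k$, this map is triangular. Its $i$th component is increasing and locally absolutely continuous in $z_i(t_k)$, with derivative $e^{\lambda_i\tau}+\xi_i\psi_i$ and Lipschitz inverse. Hence conditioning on $(z_{<i}(t),M^k)$ is the same as conditioning on $(z_{<i}(t_k),M^k)$. A one-dimensional change of variables shows that the conditional density of $z_i(t)$ exists and that
$$H_i(t)=\mathbb E\ln\Big(\frac{e^{\lambda_i\tau}}{\psi_i(z_i(t_k))}+\xi_i\Big)\ge\ln\big(e^{\lambda_i\tau}e^{H_i(t_k)}+\xi_i\big). \tag{6}$$
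The inequality is Jensen's, applied to the convex function $y\mapsto\ln(e^{\lambda_i\tau+y}+\xi_i)$. The entropy is finite because $z(t)$ is bounded.

At $t_{k+1}$, conditioning on the new message lowers $H_i$ by the mutual information
$$\alpha_{i,k+1}:=I\big(z_i(t_{k+1});M_{k+1}\,\big|\,z_{<i}(t_{k+1}),M^k\big)\ge0 .$$
By the chain rule,
$$\sum_i\alpha_{i,k+1}=I\big(z(t_{k+1});M_{k+1}\mid M^k\big)\le b_{k+1}\ln2 .$$
The induction therefore continues, and these numbers form an allocation. They depend only on the packets in $[0,t_{k+1}+T]$.

Since $e^{H_i(0)}=cr$, inequality (6) gives $e^{H_i(t)}\ge c\,d_i(t)$ for all $t$. Given the messages received, the integral in (5) is deterministic, so $z_i(t)$ lies in an interval of length $C\sup\|x(t)\|$. That length bounds $e^{H_i(t)}$, which proves (i).

(ii) We first round the allocation to whole bits. Increase $\alpha_{1k}$, if necessary, so that each packet is fully used. Keep a counter for each mode, initially zero. At $t_k$, add $\alpha_{ik}/\ln2$ to counter $i$. Then assign the $b_k$ bits one at a time, each to a mode with the largest counter, and subtract one from that counter.

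Before each assignment the counters sum to at least one, so the selected counter is positive. All counters thus stay above $-1$. After each packet they sum to zero, so each is at most $n-1$. In any window, the rounded and original allocations to a mode therefore differ by at most $n$ bits. By (4), the rounded widths satisfy $\tilde d_i\le2^nd_i$.

Let $\hat x(0)=0$, let $\dot{\hat x}=\bar A\hat x$ between packets, and set $u=K\hat x$. The error $\zeta=R^{-1}(x-\hat x)$ satisfies $\dot\zeta=\Lambda\zeta+R^{-1}v$. Both ends can therefore maintain bounds $|\zeta_i|\le C\tilde d_i$ as follows. When mode $i$ receives $p$ bits, its interval is cut into $2^p$ equal parts. The sensor names a part containing $\zeta_i$, and $\hat x$ is shifted to center that part at zero.

This gives $\|x-\hat x\|\le Cd$. Finally, $\dot x=\bar Ax-BK(x-\hat x)+v$, and $\|e^{\bar At}\|\le Ce^{-\omega t}$ with $\omega=\lambda_{\min}(Q)/(2\lambda_{\max}(P))>\beta/2$. Variation of constants proves (ii). ∎

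Consequently, goal (2) is achievable only if some allocation has $d\le C\sqrt{V_d}$. It is achievable whenever some allocation has $\nu+d\le\sqrt{V_d}/C$. By (4), both conditions are convex in the allocation.

**Remark III.2** *(The Undisturbed Case).* Let $\nu=0$ and $\rho\ge r$. The bound $d(t)\le\rho e^{-\beta t/2}$ is equivalent to
$$\mathcal A_i(0,t)\ge\big((\lambda_i+\beta/2)t-\ln(\rho/r)\big)^+\quad\text{for all }i .$$
These demands do not depend on the schedule. If their sum never exceeds $\mathcal B(0,t)$, serving them in the order in which they fall due meets them all. Early bits thus keep their full value, in agreement with [1], and no preview is needed. •

## IV. Necessary Conditions on the Bit Schedule

From now on $r=\nu=1$. For a mode with $\lambda_i>0$, define its *level*
$$\ell_i=\ln\big(1+(1+\lambda_i)d_i\big)\ge0 .$$
Between packets, $\dot\ell_i=\lambda_i+e^{-\ell_i}\le\gamma$. At $t_k$, the level drops by at most $\alpha_{ik}$. Hence
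$$\mathcal A_i(s,t)\ge\lambda_i(t-s)+\int_s^te^{-\ell_i}+\ell_i(s)-\ell_i(t). \tag{7}$$
Saving bits in a mode means lowering its level. The integral in (7) is the cost of holding those savings, and it grows exponentially with the amount held.

Call a schedule *$L$-feasible* if some allocation keeps $\ell_i\le L$ for all $i\le N$ and all times. By Theorem III.1(i), for $G\ge1$,
$$g^*(\sigma)\le G\quad\Longrightarrow\quad \sigma\text{ is }(\ln G+C)\text{-feasible}. \tag{8}$$

For $a\ge0$, define
$$D_a(\tau)=\sum_{i=1}^N(\lambda_i\tau-a)^+=\max_{0\le j\le N}(h_j\tau-ja),$$
where $h_0=0$. Holding costs aside, this is the supply needed during $\tau$ time units when every level starts at distance $a$ below its limit. Given $L>0$, a finite preview $T$ and $a\in[0,L]$, also define
$$S_a(\tau)=\max\Big\{h\tau-Na,\ \max_{0\le s\le\min\{T,\tau\}}\big[D_a(s)+D_L(\tau-s)\big]\Big\}. \tag{9}$$
By convexity, the inner maximum is attained at an endpoint. The next lemma is proved in the appendix.

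**Lemma IV.1** *(Properties of the Function $S_a$).*

(i) $S_a(\tau)$ is nondecreasing and $h$-Lipschitz in each of $\tau$ and $T$.

(ii) $S_a=D_a$ on $[0,T]$.

(iii) $S_a(\tau+\tau')\ge S_a(\tau)+D_L(\tau')$ for all $\tau,\tau'\ge0$.

We now introduce signals that can be computed with preview $T$. The first measures the shortages already in view:
$$\mu(s)=L-\sup_{0\le\tau\le T,\ 1\le j\le N}\frac{h_j\tau-\mathcal B(s,s+\tau)}{j}.$$
The signal $q$ records the past, and the two together define the *floor* $m$:
$$m=\min\{q,\mu^+\},\qquad q(0)=0,\qquad N\dot q=h+e^{-m},\qquad q(t_k)=\Big(q(t_k^-)-\frac{b_k\ln2}{N}\Big)^+. \tag{10}$$
The next result shows that a high floor guarantees future supply, even beyond the preview.

**Proposition IV.2** *(Supply Guaranteed by Feasibility).* On an $L$-feasible schedule, $\mu\ge0$ and $q\le L$. Moreover, for $s\le t$ and $a=L-m(s)$,
$$m(t)\le m(s)+\gamma(t-s), \tag{11}$$
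$$\mathcal B(s,t)\ge h(t-s)-Na+\int_s^te^{-m}, \tag{12}$$
$$\mathcal B(s,t)\ge S_a(t-s). \tag{13}$$

*Proof.* Split any window in the definition of $\mu(s)$ at time $t$. The part before $t$ contributes at most $\lambda_1(t-s)$ to the quotient. The remaining part, possibly empty, contributes at most $L-\mu(t)$. Thus $\mu(t)\le\mu(s)+\lambda_1(t-s)$.

In particular, $\mu$ is measurable. The differential equation in (10) is Lipschitz in $q\ge0$, so it has a unique solution. Since $\dot q\le\gamma$ and $q$ only jumps down, (11) follows.

Take an allocation with levels at most $L$. Summing (7) over $i\le j$ gives
$$\mathcal B(s,s+\tau)\ge h_j\tau-j\Big(L-\min_{i\le N}\ell_i(s)\Big).$$
Therefore $\mu\ge\min_i\ell_i\ge0$, and every window of length $\tau$ supplies at least $D_L(\tau)$.

Let $\bar\ell$ be the mean of the $N$ levels. Between packets,
$$N\dot{\bar\ell}\ge h+e^{-\min_i\ell_i}\ge h+e^{-\min\{\bar\ell,\mu\}}.$$
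At $t_k$, the mean stays nonnegative and drops by at most $b_k\ln2/N$. Comparison with (10) gives $q\le\bar\ell\le L$. Integrating (10), and using $q(t)\le L$ and $q(s)\ge m(s)$, yields (12).

Finally, $m(s)\le\mu(s)$ implies $\mathcal B(s,s+\tau)\ge D_a(\tau)$ for $\tau\le\min\{T,t-s\}$. The rest of $(s,t]$ supplies at least $D_L(t-s-\tau)$. Together with (12), this proves (13). ∎

## V. Bit Allocation with Limited Preview

### A. Allocation Design and Analysis

The rule serves the modes in the order in which they would reach a ceiling $L'$, but never pushes one below the floor. The ordering prepares for shortages, while the floor limits the holding cost. Modes with $\lambda_i<0$ receive nothing.

**Algorithm 1** *(Earliest Deadline Above a Floor).* The inputs are $L$, $L'\in[L,2L]$ and a function $m\ge0$. Put $\epsilon=\lambda_N/(2N\gamma L)$.

1. Divide time into consecutive intervals of length $2Le^L$. Reserve the first nat supplied in each interval, and share it equally among the modes with $\lambda_i=0$, if there are any.
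2. For $i\le N$, set $y_i(0)=0$ and let $\dot y_i=\lambda_i+\epsilon e^{-y_i}$ between packets.
3. At $t_k$, set
$$y_i(t_k)=\min\Big\{y_i(t_k^-),\ \max\{m(t_k),\,L'-\lambda_i(\rho_k-t_k)\}\Big\}$$
and $\alpha_{ik}=y_i(t_k^-)-y_i(t_k)$. Here $\rho_k\in\mathbb R\cup\{\infty\}$ is the largest value for which $\sum_{i\le N}\alpha_{ik}$ fits in the unreserved part of the packet.

The sum in Step 3 is continuous and nondecreasing in $\rho_k$, and it vanishes for sufficiently negative $\rho_k$. So $\rho_k$ exists, and the unreserved part is fully used whenever $\rho_k$ is finite.

**Proposition V.1** *(Performance of Algorithm 1).* Let $L$ be sufficiently large, let $E\in[0,L]$, and let $m:[0,\infty)\to[0,L]$ satisfy (11). Suppose that, for all $s\le t$,
$$\mathcal B(s,t)\ge D_{L'-m(s)}(t-s)-E, \tag{14}$$
$$\mathcal B(s,t)\ge h(t-s)-N\big(L'-m(s)\big)+\frac1L\int_s^te^{-m}-E. \tag{15}$$
Then Algorithm 1 keeps $d(t)\le CLe^{L'+E}$ for all $t$.

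*Proof.* Modes with $\lambda_i<0$ have widths at most $C$. By (14), each interval in Step 1 supplies at least one nat, so (4) bounds the widths of modes with $\lambda_i=0$ by $CLe^L$. The amount reserved in $(s,t]$ is at most
$$2+\frac{t-s}{2Le^L}\le2+\frac1{2L}\int_s^te^{-m}. \tag{16}$$

For $i\le N$, the function $e^{y_i}/\epsilon$ obeys the same equations as $d_i$ and has a larger initial value. It therefore suffices to prove $y_i\le L'+E+C$.

We first bound the holding cost. Cut $[s,t]$ at the jumps of $y_i$. Since $y_i\ge0$, the first piece contributes at most $1/\lambda_N$ to $\int e^{-y_i}$. Any other piece $[s',s'+\Delta)$ starts with $y_i(s')\ge m(s')$. By (11), its contribution is at most
$$e^{-m(s')}\frac{1-e^{-\lambda_N\Delta}}{\lambda_N}\le e^{-m(s')}\frac{1-e^{-\gamma\Delta}}{\lambda_N}\le\frac{\gamma}{\lambda_N}\int_{s'}^{s'+\Delta}e^{-m}.$$
The choice of $\epsilon$ then gives
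$$\epsilon\sum_{i\le N}\int_s^te^{-y_i}\le1+\frac1{2L}\int_s^te^{-m}. \tag{17}$$

Now fix $t$ and define, for $s'\le t$,
$$\Phi(s')=\sum_{i\le N}\big(y_i(s')+\lambda_i(t-s')-L'\big)^+ .$$
Let $s$ be the last packet time $t_k\le t$ with $\rho_k>t$, or let $s=0$ if there is none. In both cases $y_i(s)\le\max\{m(s),L'-\lambda_i(t-s)\}$, so
$$\Phi(s)\le D_{L'-m(s)}(t-s).$$

Every packet in $(s,t]$ has $\rho_k\le t$. Each mode it serves therefore ends at or above $L'-\lambda_i(t-t_k)$, and $\Phi$ drops by the whole unreserved part of the packet. Between packets, $\Phi$ grows at rate at most $\epsilon\sum_ie^{-y_i}$. By (16) and (17),
$$\Phi(t)\le D_{L'-m(s)}(t-s)-\mathcal B(s,t)+3+\frac1L\int_s^te^{-m}.$$

If $t-s\le2L/\lambda_N$, then (14) gives $\Phi(t)\le E+3+2/\lambda_N$. Otherwise $D_{L'-m(s)}(t-s)=h(t-s)-N(L'-m(s))$, and (15) gives $\Phi(t)\le E+3$. Since $y_i(t)\le L'+\Phi(t)$, the result follows. ∎

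**Corollary V.2** *(Scalar Test for a Schedule).* Assume (A), let $L$ be sufficiently large, and compute (10) with $T=L/\lambda_N$. If $g^*(\sigma)\le e^L/C$, then $\mu\ge0$ and $q\le L$ at all times. Conversely, one scheme with preview $T$ has gain at most $CLe^L$ on every schedule that satisfies these two inequalities.

*Proof.* The first claim follows from (8) and Proposition IV.2. For the converse, the derivations of (11) and (12) use only $q\le L$. Take $L'=L$ and $E=0$. Then (15) follows from (12). Condition (14) follows from $m\le\mu$ when $t-s\le T$, and from (12) when $t-s\ge T$. Now apply Proposition V.1 and Theorem III.1(ii). ∎

**Remark V.3** *(Savings Under Disturbances).* The quantity $N(L-q)$ acts as a balance. Packets are deposits, and the plant withdraws $h$ nats per unit time. The disturbance caps the balance at $NL$ and charges the additional rate $e^{-m}$. Neither effect is present in Remark III.2, which is consistent with the contrast observed in [1]. •

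### B. The Price of Limited Preview

Evaluate (9) with $L=1$ and $T=\theta$, and define
$$\kappa(\theta)=\max_{0\le a\le1,\ \tau\ge0,\ 1\le j\le N}\Big\{1-a+\frac{h_j\tau-S_a(\tau)}{j}\Big\}. \tag{18}$$
For each $j$, this is a linear program, because $S_a(\tau)$ is convex and piecewise affine in $(a,\tau)$ on each of the regions $\tau\le\theta$ and $\tau\ge\theta$. The following lemma is proved in the appendix.

**Lemma V.4** *(Properties of the Exponent).*

(i) The maximum in (18) is attained with $\tau\le1/\lambda_N$. The function $\kappa$ is nonincreasing and $h$-Lipschitz.

(ii) $1\le\kappa(\theta)\le2-\bar\lambda/\lambda_1$, with equality on the right for $\theta\le\bar\lambda/\lambda_1^2$.

(iii) If $\lambda_1>\lambda_N$, then $\kappa(\theta)=1$ if and only if $\theta\ge1/\lambda_N$.

(iv) If $N=2$ and $\bar\lambda/\lambda_1^2\le\theta\le1/\lambda_2$, then
$$\kappa(\theta)=1+\frac{\lambda_1(1-\lambda_2\theta)}{2\lambda_1+\lambda_2}.$$

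The main theorem identifies $\kappa$ as the exact exponent of the loss.

**Theorem V.5** *(Optimal Gain with Limited Preview).* Assume (A) and fix $\theta\ge0$. For all sufficiently large $G$,
$$\frac{G^{\kappa(\theta)}}{(\ln G)^{C}}\ \le\ \Pi(G,\theta\ln G)\ \le\ C\,G^{\kappa(\theta)}\ln G .$$
The lower bound holds even if the schedules are restricted to packets at integer times, each of at most $1+(2h+2)/\ln2$ bits.

*Proof.* Put $T=\theta\ln G$. For any $L>0$, homogeneity of (9) gives
$$L\kappa(T/L)=\max_{0\le a\le L,\ \tau\ge0,\ 1\le j\le N}\Big\{L-a+\frac{h_j\tau-S_a(\tau)}{j}\Big\}, \tag{19}$$
where $S_a$ now has parameters $L$ and $T$. By Lemma V.4(i),
$$|L\kappa(T/L)-L\kappa(\theta)|\le h\theta\,|\ln G-L|. \tag{20}$$

*Upper bound.* Take $L=\ln G+C$ as in (8), and $L'=L\kappa(T/L)$. Run Algorithm 1 with the floor (10). This is an allocation rule with preview $T$.

By (19), $S_a\ge D_{L'-L+a}$ for every $a\in[0,L]$. On a schedule with $g^*(\sigma)\le G$, inequalities (13) and (12) therefore imply (14) and (15) with $E=0$. Proposition V.1 and Theorem III.1(ii) give gain at most $CLe^{L'}$, and (20) yields the upper bound.

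*Lower bound.* We construct a schedule with recurring shortages, each of which is repaid. Any one of them could instead continue beyond the preview. The supply will be too small for a scheme to prepare for all these possible continuations.

*Step 1: the schedules.* Set
$$L=\ln G-2\ln\ln G,\qquad J=L/\lambda_N,\qquad T_c=T+J .$$
For large $G$, we have $1\le T_c\le CL$. Fix $a\in[0,L]$ and put $\eta=e^{a-L}/L$.

For $i\le N$, let $\phi_i$ be the $T_c$-periodic function that equals $\min\{\lambda_it,a\}$ on $[0,T]$ and decreases linearly to zero on $[T,T_c]$. Define
$$F_\infty(t)=ht-\sum_{i\le N}\phi_i(t).$$
For each $s_0\in\{0,T_c,2T_c,\dots\}$, define
$$F_{s_0}(t)=\begin{cases}F_\infty(t),&t\le s_0,\\ F_\infty(s_0)+S_a(t-s_0),&t\ge s_0.\end{cases}$$
These functions are nondecreasing and $2h$-Lipschitz. By Lemma IV.1(ii), $F_{s_0}=F_\infty$ on $[0,s_0+T]$.

To turn a cumulative supply $f$ into a schedule, send $\lfloor f(k)/\ln2\rfloor-\lfloor f(k-1)/\ln2\rfloor$ bits at each integer time $k\ge1$, omitting empty packets. Let $\sigma_\infty$ and $\sigma_{s_0}$ be obtained in this way from
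$$F_\infty(t)+\eta t\qquad\text{and}\qquad F_{s_0}(t)+\eta t+(t-s_0-T_c)^+,$$
respectively. The packets obey the stated size bound, and rounding changes the supply of any window by at most $C$. The two schedules agree on $[0,s_0+T]$.

*Step 2: each schedule has $g^*\le G$.* We apply Proposition V.1 with $L'=L$ and $E=C$.

The increment of $\lambda_it-\phi_i(t)$ over a window of length $\tau$ is at least $(\lambda_i\tau-a)^+$. Hence
$$F_\infty(t)-F_\infty(s)\ge D_a(t-s). \tag{21}$$
Thus $\sigma_\infty$ satisfies (14) and (15) with the constant floor $m=L-a$.

For $\sigma_{s_0}$, take $m(s)=L-a$ for $s<s_0-J$ and $m(s)=0$ otherwise. We claim that
$$F_{s_0}(t)-F_{s_0}(s)\ge D_{L-m(s)}(t-s).$$
For $t\le s_0$, this follows from (21). For $s\ge s_0$, it follows from Lemma IV.1(iii). For $s<s_0<t$, the relations $\phi_i(s_0)=0\le\phi_i(s)$ give
$$F_{s_0}(t)-F_{s_0}(s)\ge h(s_0-s)+S_a(t-s_0)\ge\max\{D_L(t-s),\ h(t-s)-Na\}.$$
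The first entry covers $s\ge s_0-J$. If $s<s_0-J$, then $t-s>J$, and the second entry equals $D_a(t-s)$. This proves the claim and hence (14).

The terms added to $F_{s_0}$ have slope at least $e^{-m}/L$ outside $[s_0-J,s_0+T_c]$. The integral of $e^{-m}/L$ over that interval is at most $C$. So (15) also holds.

By Proposition V.1 and Theorem III.1(ii), all these schedules have $g^*\le CLe^L$, which is at most $G$ for large $G$.

*Step 3: every scheme has a large gain on one of them.* Let $(a,\tau,j)$ maximize (19), with $\tau\le J$, and use this $a$ in Step 1. Consider any scheme with preview $T$. We may assume that its gain on $\sigma_\infty$ is finite. Theorem III.1(i) gives an allocation rule with preview $T$ whose levels on $\sigma_\infty$ are bounded.

Since $F_\infty(kT_c)=hkT_c$, summing (7) over $i\le N$ yields
$$\limsup_{k\to\infty}\frac1k\int_0^{kT_c}\sum_{i\le N}e^{-\ell_i}\le\eta T_c .$$
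Some cycle $[s_0,s_0+T_c]$ therefore has
$$\int_{s_0}^{s_0+T_c}\sum_{i\le N}e^{-\ell_i}\le2\eta T_c\le Ce^{a-L}.$$
Levels rise at rate at most $\gamma$, so the first time unit of this cycle contributes at least $e^{-\ell_i(s_0)-\gamma}$ for each $i$. Consequently,
$$\ell_i(s_0)\ge L-a-C\qquad\text{for all }i\le N .$$

The rule has the same levels at time $s_0$ on $\sigma_{s_0}$, because the schedules agree through $s_0+T$. On $\sigma_{s_0}$ we also have $\mathcal B(s_0,s_0+\tau)\le S_a(\tau)+C$. Summing (7) over $i\le j$ gives
$$\frac1j\sum_{i\le j}\ell_i(s_0+\tau)\ge L-a+\frac{h_j\tau-S_a(\tau)}{j}-C=L\kappa(T/L)-C .$$
By (20), the right side is at least $\kappa(\theta)\ln G-C\ln\ln G$. Theorem III.1(i) converts this into the stated lower bound on the gain. ∎

**Remark V.6** *(Fixed Shares Are Suboptimal).* Suppose a box quantizer gives each mode a fixed fraction of the supply. Use the schedules of Step 1 with $T=0$.

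With $a=0$, the mean supply of $\sigma_\infty$ is $h+e^{-L}/L$. Keeping the other unstable modes bounded then limits the share of mode 1 to $\lambda_1/h+Ce^{-L}$. With $a=L$, the schedule $\sigma_0$ supplies at most $hJ-NL+C$ by time $J$. Inequality (7) then gives $\ell_1(J)\ge L\lambda_1/\bar\lambda-C$.

Fixed shares thus have exponent at least $\lambda_1/\bar\lambda$. This exceeds $\kappa(0)$ whenever $\lambda_1>\lambda_N$. It can be close to $N$, whereas $\kappa(0)<2$ in every dimension. •

## VI. Example

The plant simulated in [1] has
$$A=\begin{bmatrix}1&-2\\1&4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
with $\lambda_1=3$ and $\lambda_2=2$. Lemma V.4 gives
$$\kappa(\theta)=1+\min\Big\{\frac16,\ \frac38(1-2\theta)^+\Big\}.$$
The exponent stays at $7/6$ until the preview reaches $\frac5{18}\ln G$. It then falls linearly and reaches one at $\frac12\ln G$.

The hard schedules without preview have a simple description if we ignore logarithmic factors. The supply exceeds $h=5$ nats per unit time by $G^{-1/6}$, and one blackout of length $\frac13\ln G$ occurs at an unknown time. The small surplus pays for holding the widths at $(G^{1/6},G^{1/6})$. The blackout multiplies them by $(G,G^{2/3})$.

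A scheme with advance notice first moves the widths to $(1,G^{1/3})$, which preserves their product, and ends the blackout at $(G,G)$. A scheme without notice cannot afford to wait in that position. It ends the blackout with a first width of $G^{7/6}$.

## VII. Conclusions

Under bounded disturbances, saved bits have a holding cost. Cheap storage calls for equal levels across the modes, while surviving a shortage calls for lower levels in the faster modes. For diagonalizable plants, we have shown that this conflict affects every coding scheme, and we have found the exact exponent of the resulting loss for each preview length $\theta\ln G$. A preview of $(\ln G)/\lambda_N$ reduces the loss to at most a logarithmic factor. When the unstable growth rates differ, no smaller fixed fraction of that preview does so.

The results assume a state-independent schedule, instantaneous delivery and a known value of $G$. We have not determined whether the logarithmic factors are necessary. Other open problems are plants with nontrivial Jordan blocks, schemes that work for all $G$ at once, and the combination of saved bits with the timing information of event-triggered transmissions.

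## Appendix

*Proof of Lemma IV.1.* Each $D_a$ is convex, nondecreasing and $h$-Lipschitz. It vanishes at zero and is therefore superadditive. For $a\le L$, we also have $D_a(\tau)\ge\max\{D_L(\tau),h\tau-Na\}$. Every entry of (9) is thus at most $D_a(\tau)$, and choosing $s=\tau$ proves (ii).

For (iii), increase $\tau$ by $\tau'$ while keeping $s$ fixed. Each bracket in (9) grows by at least $D_L(\tau')$, and the first entry grows by $h\tau'\ge D_L(\tau')$.

Monotonicity in $\tau$ follows from (iii), and monotonicity in $T$ is immediate. The bracket is $h$-Lipschitz in $s$, because its two terms have slopes in $[0,h]$ and $[-h,0]$. This gives the Lipschitz bound in $T$. Finally, when $\tau$ is decreased to $\tau-\Delta$, replace $s$ by $\min\{s,\tau-\Delta\}$. The two arguments in the bracket decrease by a total of $\Delta$, so the bracket decreases by at most $h\Delta$. This gives the Lipschitz bound in $\tau$. ∎

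*Proof of Lemma V.4.* Let $f(a,\tau,j)$ be the expression maximized in (18). If $\tau\le\theta$ or $\tau\ge1/\lambda_N$, then $S_a(\tau)=D_a(\tau)\ge h_j\tau-ja$, so $f\le1$. Also $f(0,0,j)=1$. Continuity and Lemma IV.1(i) now prove (i). They also show that $\kappa\ge1$, with equality for $\theta\ge1/\lambda_N$.

For (ii), we have both
$$S_a(\tau)\ge D_1(\tau)\ge h_j\tau-j\qquad\text{and}\qquad S_a(\tau)\ge(h\tau-Na)^+\ge\frac{h_j}{h}(h\tau-Na).$$
Since $h_j\le j\lambda_1$, these give
$$f\le1-a+\min\{1,\ a\lambda_1/\bar\lambda\}\le2-\bar\lambda/\lambda_1 .$$
If $\theta\le\bar\lambda/\lambda_1^2$, take $a=\bar\lambda/\lambda_1$, $\tau=1/\lambda_1$ and $j=1$. Every entry of (9) then vanishes, and equality holds.

For (iii), it remains to treat $0<\theta<1/\lambda_N$. Let $j$ be the number of indices with $\lambda_i>\lambda_N$, and choose $a$ with $\lambda_N\theta<a<\min\{1,\lambda_j\theta\}$. Then $D_a(\theta)=h_j\theta-ja$ strictly exceeds both $h\theta-Na$ and $D_1(\theta)$. For $\tau$ slightly larger than $\theta$, it follows that $S_a(\tau)=D_a(\theta)$. Hence $f=1+h_j(\tau-\theta)/j>1$.

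For (iv), the choice $j=2$ gives $f\le1$. For $j=1$ and $\tau\ge\theta$, write $\delta=f-1=\lambda_1\tau-a-S_a(\tau)$. The lower bounds $\lambda_1\tau-1$, $h\tau-2a$ and $\lambda_1\theta-a$ on $S_a(\tau)$ give, respectively,
$$\delta\le1-a,\qquad \delta\le a-\lambda_2\tau,\qquad \delta\le\lambda_1(\tau-\theta).$$
Adding the first two to $\lambda_2/\lambda_1$ times the third yields
$$\delta\le\delta_*:=\frac{\lambda_1(1-\lambda_2\theta)}{2\lambda_1+\lambda_2}.$$
Now take $a=1-\delta_*$ and $\tau=\theta+\delta_*/\lambda_1$. Then $\lambda_2\tau=a-\delta_*$, and the assumption $\theta\ge\bar\lambda/\lambda_1^2$ is equivalent to $\lambda_1\theta\ge a$. The first entry of (9) and both endpoint values of the bracket all equal $\lambda_1\theta-a$. Therefore $\delta=\delta_*$. ∎
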